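\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\Pf}{Pf}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short derivation of the law of real eigenvalues for the real Ginibre ensemble.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Borodin--Sinclair and Forrester--Nagao that, near the origin, the real eigenvalues of an $N\times N$ real Ginibre matrix converge to a Pfaffian point process. We work with the spin variables of Tribe and Zaboronski and show that their product moments at ordered points are Pfaffians for every $N$, even or odd. The reason is that the Gaussian average of an irreducible polynomial representation of $GL_n$ has rank at most one. The large-$N$ limit then comes down to the convergence of the exponential series. A separate short argument evaluates the associated integral over $U(2k)/USp(2k)$, at distinct points, and proves its asymptotic exactness.
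\end{abstract}

\section{Introduction and main results}

\subsection{The real Ginibre ensemble.}\label{intro}
Let GinOE$(N)$ be the law of a real $N\times N$ matrix $M$ with density $\pi^{-N^2/2}e^{-\Tr MM^T}$ \cite{Gin}, and let $\E_N$ be the corresponding expectation. Forrester and Nagao \cite{FN} and Borodin and Sinclair \cite{BS} proved that the real eigenvalues of $M$ form a Pfaffian point process, and found its limit as $N\to\infty$.

We know of two kinds of proof. The first starts from the joint density of all the real and complex eigenvalues \cite{LS,Ed}. One sums over the number of real eigenvalues to get a Pfaffian generating functional, and then inverts a skew-symmetric moment matrix. The inversion is done with skew-orthogonal polynomials \cite{FN,BS}, or by comparison with a separately computed density or two-point average \cite{SW,APS}. Odd $N$ needs a further argument \cite{SW,FM,Si}.

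The second kind is due to Tribe and Zaboronski \cite{TZ14,TZ23}, and avoids the joint density. They reduce the problem to averages of products of characteristic polynomials. Berezin integration, a Hubbard--Stratonovich transformation and Laplace's method turn these averages into an integral over $U(2k)/USp(2k)$. In \cite{TZ23} that integral is found from a heat equation, whose initial condition comes from a second use of Laplace's method.

We keep the first step of Tribe and Zaboronski and replace these analytic stages by linear algebra at finite $N$. The averages of characteristic polynomials come from Gram--Schmidt orthogonalisation, the Pfaffian comes from expanding one Vandermonde determinant, and only a function of two variables has to be taken to the limit. No matrix is inverted and the parity of $N$ plays no role. Beyond standard calculus, algebra and probability, the proof of the limit theorem quotes one result: the characters of $GL_n$ are the Schur functions.

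Subsection \ref{tools} sets up the spin variables. Subsection \ref{mains} states the results and says which ingredients come from earlier work. Section \ref{proofs} contains the proofs.

\subsection{Spin variables and Pfaffian moments.}\label{tools}
Write $p_M(x)=\det(xI-M)$, with $p_M=1$ if $N=0$. Almost surely the roots of $p_M$ are simple and avoid any given point. The spin variables are
\[
s_x=\sgn p_M(x),\quad x\in\R,\qquad s_\infty=1 .
\]
They differ from those of \cite{TZ14,TZ23} by the factor $(-1)^N$. The spin flips at each real root, so for $-\infty<\alpha\le\beta\le\infty$, almost surely,
\begin{equation}\label{incr}
\tfrac12(s_\beta-s_\alpha)=\sum_{y\in(\alpha,\beta):\ p_M(y)=0}\sgn p_M'(y).
\end{equation}

We write $\Pf_{i<j}[a_{ij}]$ for the Pfaffian of the skew-symmetric $2k\times2k$ matrix with entries $a_{ij}$ above the diagonal. It is the sum over perfect matchings of $\prod a_{ij}$, with the sign given by the parity of the number of crossings. It is also the coefficient of $e_1\wedge\dots\wedge e_{2k}$ in $\omega^k/k!$, where $\omega=\sum_{i<j}a_{ij}\,e_i\wedge e_j$. For bounded functions $\eta_i$ of $M$, define
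\[
\delta(\eta_1,\dots,\eta_m)=
\begin{cases}
\E_N[\eta_1\cdots\eta_m]-\Pf_{i<j}\big[\E_N[\eta_i\eta_j]\big], & m\text{ even},\\
\delta(\eta_1,\dots,\eta_m,1), & m\text{ odd}.
\end{cases}
\]
This is linear in each argument, and is zero for $m=0$. We shall show that it vanishes on spins at ordered points.

Finally, put $V(x)=\prod_{i<j}(x_j-x_i)$ and, for $a=0,1,2,\dots$,
\[
g_a=\int_\R|x|^ae^{-x^2}dx=\Gamma\Big(\frac{a+1}2\Big),\qquad
\phi_a(x)=\frac{x^ae^{-x^2}}{g_a}.
\]

\subsection{Results}\label{mains}
The first lemma removes $m$ real eigenvalues from the matrix. It rests on the change of variables of Edelman, Kostlan and Shub \cite{EKS}, iterated as in \cite{TZ14}.

\begin{lemma}\label{house}
Let $1\le m\le N$ and $n=N-m$. Let $y$ run over the ordered $m$-tuples of distinct real eigenvalues of $M$, and put $q_y(x)=p_M(x)/\prod_i(x-y_i)$. For measurable $f$, either bounded or non-negative,
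\[
\E_N\sum_y f(y,q_y)=\frac1{g_n\cdots g_{N-1}}\int_{\R^m}e^{-|y|^2}\,
\E_n\Big[f(y,p_M)\,\Big|V(y)\prod_{i=1}^m p_M(y_i)\Big|\Big]dy .
\]
\end{lemma}

Taking $f$ to depend on $y$ alone shows that the correlation functions $\rho^{(N)}(y_1,\dots,y_m)$ of the real eigenvalues have continuous versions, which vanish when two arguments coincide. We always use these versions. They are zero for $m>N$.

For integers $\lambda_1\ge\dots\ge\lambda_n\ge0$ and an $n\times n$ matrix $M$ with eigenvalues $z_1,\dots,z_n$, the Schur function is $\chi_\lambda(M)=\det[z_i^{\lambda_j+n-j}]/\det[z_i^{n-j}]$.

\begin{lemma}\label{schur}
If every $\lambda_j$ is even, then $\E_n\chi_\lambda(M)=\prod_{j=1}^n g_{\lambda_j+n-j}/g_{n-j}$. Otherwise $\E_n\chi_\lambda(M)=0$.
\end{lemma}

This formula is due to Sommers and Khoruzhenko \cite{SK}, who deduced it from the joint density and the known Pfaffian kernel. Forrester and Rains \cite{FR} obtained it from zonal polynomials and a Selberg-type integral. We prove it directly, so that the implication in \cite{SK} can be reversed. The proof adapts the classical use of the Iwasawa decomposition to study $O(n)$-fixed vectors \cite[Ch.~V, \S4]{Hel}.

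The two lemmas show that increments of the spin have Pfaffian moments.

\begin{lemma}\label{increments}
Let $N\ge1$ and $\xi_i=\frac12(s_{\beta_i}-s_{\alpha_i})$, where $\alpha_1\le\beta_1\le\alpha_2\le\dots\le\alpha_m\le\beta_m$ are real, except that $\beta_m=\infty$ is allowed. Then $\delta(\xi_1,\dots,\xi_m)=0$.
\end{lemma}

Because $s_x^2=1$, the same is then true of the spins themselves. Define
\begin{align}
D_N(u,v)&=\frac2{\sqrt\pi}\,(u-v)\,e^{-u^2-v^2}\sum_{a=0}^{N-2}\frac{(2uv)^a}{a!},\label{DN}\\
S_N(x,y)&=\frac12-\int_x^y\phi_{N-1}(u)\,du+\int_x^y\!\int_y^\infty D_N(u,v)\,dv\,du.\label{SN}
\end{align}

\begin{prop}\label{spins}
For all $N,k\ge1$ and all real $x_1\le\dots\le x_{2k}$,
\[
\E_N[s_{x_1}\cdots s_{x_{2k}}]=\Pf_{i<j}\big[2S_N(x_i,x_j)\big].
\]
\end{prop}

The main theorem, which is Theorem 2 of \cite{TZ23}, follows by differentiating and letting $N\to\infty$.

\begin{thm}[Borodin--Sinclair \cite{BS}, Forrester--Nagao \cite{FN}]\label{main}
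Let $F(x)=\pi^{-1/2}\int_x^\infty e^{-z^2}dz$ and, with $\sgn0=0$,
\[
H(x)=\begin{pmatrix}-F''(x)&-F'(x)\\ F'(x)&\sgn(x)F(|x|)\end{pmatrix}.
\]
For every $K\ge1$, uniformly on compact subsets of $\R^K$,
\begin{equation}\label{limit}
\lim_{N\to\infty}\rho^{(N)}(x_1,\dots,x_K)=\Pf_{1\le i,j\le K}H(x_j-x_i).
\end{equation}
The real eigenvalues of GinOE$(N)$ converge in law to the Pfaffian point process with these correlation functions.
\end{thm}

\begin{remark}
The contribution here is the route to Theorem \ref{main}, and several further steps on it have precedents. That the spins cancel the absolute values in Lemma \ref{house} is the idea of \cite{TZ14,TZ23}. Serebryakov and Simm \cite{SS} used a Schur expansion to write the average of an even number of characteristic polynomials as a Pfaffian. The middle of the proof of Lemma \ref{increments} is a version of their computation, and the pairs of consecutive indices in it already occur in \cite{SK}. Determining spin moments inductively from their values at coinciding points, and differentiating them to get correlation functions, is done in \cite{TZ11} for annihilating Brownian motions and in \cite{MS} for Gaussian power series.
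\end{remark}

The other two theorems of \cite{TZ23} concern a matrix integral that our proof of Theorem \ref{main} does not use. They too have short proofs. Let $K=2k$, $X=\mathrm{Diag}(x_1,\dots,x_K)$ and $J=\left(\begin{smallmatrix}0&I_k\\-I_k&0\end{smallmatrix}\right)$. With $dU$ the Haar probability measure, put
\[
I_t(x)=\int_{U(K)}e^{-\frac1{2t}\Tr(B-B^R)^2}dU,\qquad B=UXU^\dagger,\quad B^R=JB^TJ^{-1}.
\]

\begin{thm}\label{integral}
Let $K=2k\ge2$, let $x_1<\dots<x_K$, and put $c_k=2^{-k(k-1)}\prod_{j=0}^{k-1}(2j)!$.
\begin{enumerate}
\item[(i)] For every $t\in\C\setminus\{0\}$,
\[
V(x)I_t(x)=c_k\,t^{k(k-1)}\Pf_{i<j}\big[(x_j-x_i)e^{-(x_j-x_i)^2/t}\big].
\]
\item[(ii)] The modified density $2^{-K}\partial_{x_1}\cdots\partial_{x_K}\E_N[s_{x_1}\cdots s_{x_K}]$ converges to $(-1)^k\pi^{-k/2}c_k^{-1}V(x)I_1(x)$ as $N\to\infty$.
\item[(iii)] For real $t\neq0$, the integral $I_{it}(x)$ equals the leading term of its small-$t$ stationary phase expansion.
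\end{enumerate}
\end{thm}

\begin{remark}
Parts (ii) and (iii) are Theorems 1 and 3 of \cite{TZ23}, where (iii) is attributed as a conjecture to Fyodorov. The constant in (ii) is described there as positive; its sign is $(-1)^k$. Part (i) goes back to Mehta and Pandey \cite{MP}, and appears with its constant in \cite[eq.~(49)]{Ka}. We prove (i) by induction on $k$, and deduce (iii) without computing the determinant or the signature of a Hessian.
\end{remark}

Theorem \ref{main} is proved in Subsections \ref{p1}--\ref{p5}, and Theorem \ref{integral} in Subsection \ref{p6}.

\section{Proofs.}\label{proofs}

\subsection{Lemma \ref{house}}\label{p1}
It suffices to take $f\ge0$. Let $m=1$ and $N\ge2$, the case $N=1$ being trivial. For $v$ in an open unit hemisphere, let $O_v$ be the Householder reflection exchanging $e_1$ and $v$. Consider the map
\[
(v,y,w,M')\mapsto M=O_v\,G\,O_v^T,\qquad G=\begin{pmatrix}y&w^T\\0&M'\end{pmatrix}.
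\]
Almost every $M$ has exactly one preimage for each real eigenvalue $y$, and then $q_y=p_{M'}$.

We have $O_v^T\,dM\,O_v=dG+[O_v^TdO_v,G]$, and the first column of $O_v^TdO_v$ is $(0,b)^T$ with $|b|=|dv|$. The lower left block of $O_v^T\,dM\,O_v$ is therefore $(yI-M')b$, while $dG$ fills the other three blocks. So the Jacobian is $|p_{M'}(y)|$.

Now $\Tr MM^T=y^2+|w|^2+\Tr M'M'^T$. The integral over $w$ gives $\pi^{(N-1)/2}$, the hemisphere has area $\pi^{N/2}/g_{N-1}$, and the integral over $M'$ gives $\pi^{(N-1)^2/2}\E_{N-1}$. These powers of $\pi$ cancel $\pi^{-N^2/2}$, which proves the case $m=1$.

For $m>1$, remove $y_1$ in this way and apply the case $m-1$ to $M'$. The extra weight is $|p_{M'}(y_1)|=|q_y(y_1)|\prod_{i>1}|y_1-y_i|$, as required. \hfill$\square$

\subsection{Lemma \ref{schur}}\label{p2}
Put $d_k=\lambda_k-\lambda_{k+1}$, with $\lambda_{n+1}=0$. Real $n\times n$ matrices act on $\bigotimes_{k=1}^n(\bigwedge^k\R^n)^{\otimes d_k}$. Let $R(M)$ be the restriction of this action to the span of the $GL_n(\R)$-orbit of the vector
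\[
u=\bigotimes_{k=1}^n(e_1\wedge\dots\wedge e_k)^{\otimes d_k}.
\]
This is the irreducible representation of highest weight $\lambda$, and the character formula of Schur and Weyl states that $\Tr R(M)=\chi_\lambda(M)$ \cite[Lectures 6 and 15]{FH}. So we need the trace of $A=\E_nR(M)$.

For orthogonal $O$, the matrices $MO$ and $M$ have the same law, whence $AR(O)=A$. By Gram--Schmidt, an invertible $M$ is a product $OT$ with $O$ orthogonal and $T$ upper triangular with positive diagonal. Since $R(T)u=\tau u$, where $\tau=\prod_jT_{jj}^{\lambda_j}$, we get
\begin{equation}\label{rankone}
A\,R(M)u=\tau\,Au .
\end{equation}
The vectors $R(M)u$ span the space, so the range of $A$ is spanned by $Au$. Averaging (\ref{rankone}) gives $A(Au)=\E_n[\tau]\,Au$. Hence $\Tr A=\E_n[\tau]$ if $Au\ne0$, and $\Tr A=0$ if $Au=0$.

If some $\lambda_j$ is odd, the reflection $e_j\mapsto-e_j$ sends $u$ to $-u$, and so $Au=-Au=0$. If all the $\lambda_j$ are even, so are the $d_k$. Then $\langle u,Au\rangle=\E_n\prod_k\Delta_k^{d_k}>0$, where $\Delta_k$ is the $k$th leading principal minor of $M$, and so $Au\neq0$.

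Finally, $T_{jj}$ is the distance from the $j$th column of $M$ to the span of the earlier columns. Given those columns, it is the length of a Gaussian vector in dimension $n-j+1$, with density proportional to $r^{n-j}e^{-r^2}$. Thus $\E_n[\tau]=\prod_jg_{\lambda_j+n-j}/g_{n-j}$. \hfill$\square$

\subsection{Lemma \ref{increments}}\label{p3}
Let $f_a\in\R^m$ be the vector with coordinates $\int_{\alpha_i}^{\beta_i}\phi_a$. Call an $m$-element set $I\subset\{0,\dots,N-1\}$ \emph{paired} if it is a disjoint union of pairs $\{a,a+1\}$ and, when $m$ is odd, of the singleton $\{N-1\}$. Such a decomposition is unique. We first show that
\begin{equation}\label{domino}
\E_N[\xi_1\cdots\xi_m]=\sum_{\{a_1>\dots>a_m\}\text{ paired}}\det(f_{a_1},\dots,f_{a_m}).
\end{equation}

For $m>N$ both sides vanish, the left side by (\ref{incr}). So let $n=N-m\ge0$, and put $\epsilon=(-1)^{m(m-1)/2}$. For real eigenvalues $y_1<\dots<y_m$ we have $V(y)>0$ and $\prod_ip_M'(y_i)=\epsilon\,V(y)^2\prod_iq_y(y_i)$. By (\ref{incr}) and Lemma \ref{house},
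\begin{equation}\label{signed}
\E_N[\xi_1\cdots\xi_m]=\frac{\epsilon}{g_n\cdots g_{N-1}}\int_{\prod_i(\alpha_i,\beta_i)}e^{-|y|^2}\,\E_n\Big[V(y)\prod_ip_M(y_i)\Big]dy .
\end{equation}
Let $z=(z_1,\dots,z_n)$ be the eigenvalues of the $n\times n$ matrix $M$. Laplace expansion of the $N\times N$ Vandermonde determinant $V(z,y)$ along its first $n$ rows gives
\[
V(y)\prod_ip_M(y_i)=\frac{V(z,y)}{V(z)}
=\sum_{m\ge\lambda_1\ge\dots\ge\lambda_n\ge0}(-1)^{\sum_j\lambda_j}\,\chi_\lambda(M)\,\det[y_i^{\,a}]_{i\le m,\ a\in I}.
\]
Here $I$ is the complement of $\{\lambda_j+n-j:1\le j\le n\}$ in $\{0,\dots,N-1\}$, listed in increasing order.

The number of elements of $I$ below $\lambda_j+n-j$ is $\lambda_j$. So the $\lambda_j$ are all even exactly when every maximal run of consecutive integers in $I$ has even length or ends at $N-1$, that is, when $I$ is paired. For such $I$, Lemma \ref{schur} gives
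\[
\frac{\E_n\chi_\lambda(M)}{g_n\cdots g_{N-1}}=\frac{\prod_{a\notin I}g_a}{g_0\cdots g_{N-1}}=\prod_{a\in I}\frac1{g_a},
\]
and the other terms have mean zero. The right side of (\ref{signed}) is thus the integral of $\epsilon\sum_{I\text{ paired}}\det[\phi_a(y_i)]$. The sign $\epsilon$ reverses the order of the columns, and integrating row by row gives (\ref{domino}).

Now put $\omega=\sum_{a=0}^{N-2}f_{a+1}\wedge f_a$. Formula (\ref{domino}) for two intervals and for one interval says that
\[
\omega=\sum_{i<j}\E_N[\xi_i\xi_j]\,e_i\wedge e_j,\qquad f_{N-1}=\sum_i\E_N[\xi_i]\,e_i .
\]
In a power of $\omega$, terms with overlapping pairs vanish. So for $m=2k$ the sum in (\ref{domino}) is the coefficient of $e_1\wedge\dots\wedge e_m$ in $\omega^k/k!$, which is $\Pf_{i<j}[\E_N[\xi_i\xi_j]]$. For $m=2k+1$ it is the coefficient of $e_1\wedge\dots\wedge e_{m+1}$ in
\[
\frac{\omega^k}{k!}\wedge f_{N-1}\wedge e_{m+1}=\frac{(\omega+f_{N-1}\wedge e_{m+1})^{k+1}}{(k+1)!},
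\]
which is the same Pfaffian with $\xi_{m+1}=1$ appended. \hfill$\square$

\subsection{Proposition \ref{spins}}\label{p4}
Two adjacent arguments of $\delta$ that are equal, and have square $1$, may be deleted. This is clear for the product moment. In the Pfaffian, the matchings that join these two arguments give the smaller Pfaffian, and the others cancel in pairs when the two partners are exchanged. It follows from this and the definition of $\delta$ that a last argument equal to $1$ may also be deleted.

We prove by induction on $m$ that $\delta(s_{x_1},\dots,s_{x_m})=0$ for real $x_1\le\dots\le x_m$. Put $x_{m+1}=\infty$. By Lemma \ref{increments},
\[
\delta(s_{x_2}-s_{x_1},\ s_{x_3}-s_{x_2},\ \dots,\ s_{x_{m+1}}-s_{x_m})=0 .
\]
Expand by linearity. One term is $(-1)^m\delta(s_{x_1},\dots,s_{x_m})$. In any other term, let $i$ be the last slot in which $s_{x_{i+1}}$ was chosen instead of $s_{x_i}$. If $i=m$, the last argument is $s_\infty=1$. If $i<m$, slots $i$ and $i+1$ both contain $s_{x_{i+1}}$. Either way the term reduces to a shorter list of spins at ordered points, and vanishes. This completes the induction.

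It remains to find the two-point function. For $x\le y$, put $\xi_1=\frac12(s_y-s_x)$ and $\xi_2=\frac12(1-s_y)$. Then $\frac12s_xs_y=\frac12-\xi_1+2\xi_1\xi_2$. The duplication formula $g_ag_{a+1}=2^{-a}a!\sqrt\pi$ gives
\[
2\sum_{a=0}^{N-2}\big(\phi_{a+1}(u)\phi_a(v)-\phi_a(u)\phi_{a+1}(v)\big)=D_N(u,v),
\]
so (\ref{domino}) yields $\frac12\E_N[s_xs_y]=S_N(x,y)$. \hfill$\square$

\subsection{Theorem \ref{main}}\label{p5}
Both $\rho^{(N)}$ and the Pfaffian in (\ref{limit}) are symmetric in the $x_i$ and vanish when two of them coincide. So let $x_1<\dots<x_K$.

Fix $N$, take $h>0$ small, and let $n_i$ be the number of eigenvalues in $(x_i-h,x_i)$. Then
\[
0\le\prod_in_i-\prod_i\mathbf 1\{n_i\text{ odd}\}\le\sum_i(n_i-1)\prod_jn_j .
\]
The right side has mean $O(h^{K+1})$, because the correlation function of order $K+1$ is locally bounded. Also $\mathbf 1\{n_i\text{ odd}\}=\frac12(s_{x_i}-s_{x_i-h})s_{x_i}$. Put $\eta_{2i-1}=(s_{x_i}-s_{x_i-h})/h$ and $\eta_{2i}=s_{x_i}$. Proposition \ref{spins} and the linearity of $\delta$ give
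\[
\rho^{(N)}(x_1,\dots,x_K)=\lim_{h\downarrow0}2^{-K}\E_N[\eta_1\cdots\eta_{2K}]
=\lim_{h\downarrow0}\Pf_{a<b}\big[\tfrac12\E_N[\eta_a\eta_b]\big].
\]
The entries are values and difference quotients of the smooth function $S_N$. So $\rho^{(N)}$ is the Pfaffian whose $(2i-1,2i)$ entry is $\partial_1S_N(x_i,x_i)$ and whose $(i,j)$ block, for $i<j$, is
\begin{equation}\label{block}
\begin{pmatrix}\partial_1\partial_2S_N&\partial_1S_N\\ \partial_2S_N&S_N\end{pmatrix}(x_i,x_j).
\end{equation}
From (\ref{SN}), $\partial_1\partial_2S_N=D_N$ and
\begin{align*}
\partial_1S_N(x,y)&=\phi_{N-1}(x)-\int_y^\infty D_N(x,v)\,dv,\\
\partial_2S_N(x,y)&=-\phi_{N-1}(y)+\int_y^\infty D_N(y,v)\,dv-\int_x^yD_N(u,y)\,du .
\end{align*}

Now let $N\to\infty$. Locally uniformly, $\phi_{N-1}(x)=x^{N-1}e^{-x^2}/\Gamma(N/2)\to0$ and
\[
D_N(u,v)\to\frac2{\sqrt\pi}(u-v)e^{-(u-v)^2}=-F''(v-u).
\]
Moreover $|D_N(u,v)|\le2|u-v|e^{-(|u|-|v|)^2}$ by (\ref{DN}), which controls the integrals in $v$ uniformly for bounded $u$. Since $F(0)=\frac12$, we obtain, locally uniformly,
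\[
S_N(x,y)\to F(y-x),\quad \partial_1S_N(x,y)\to-F'(y-x),\quad \partial_2S_N(x,y)\to F'(y-x).
\]
Thus the block (\ref{block}) tends to $H(x_j-x_i)$ and the diagonal blocks tend to $H(0)$. This proves (\ref{limit}).

For points in a fixed compact interval the entries are bounded uniformly in $N$, so Hadamard's inequality gives $\rho^{(N)}\le(CK)^{K/2}$ with $C$ independent of $N$ and $K$. Convergence in law follows by the method of moments. \hfill$\square$

\subsection{Theorem \ref{integral}}\label{p6}
The matrix $W=U^\dagger J\overline U$ is distributed according to the unique probability measure on skew-symmetric unitary matrices that is invariant under $W\mapsto GWG^T$, $G\in U(K)$. Writing $\E$ for the average over $W$, we have
\[
I_t(x)=\E\,e^{-\Phi(W)/t},\qquad \Phi(W)=\tfrac12\Tr(X-WXW^\dagger)^2=|x|^2-\Tr(XWXW^\dagger).
\]

\subsubsection{Evaluation}
We use the following classical fact \cite[Prop.~4.2]{Ba}. If a Hermitian matrix with eigenvalues $a_1<\dots<a_r$ is compressed to a uniformly random complex hyperplane, then the eigenvalues of the compression have density $(r-1)!\,V(y)/V(a)$ on $\prod_{i<r}(a_i,a_{i+1})$.

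Let $\theta z=W\overline z$. Then $\theta$ is a uniformly distributed antiunitary map with $\theta^2=-1$, and $\theta X\theta^{-1}=WXW^\dagger$. With $Z(x)=\E\exp(\Tr(X\theta X\theta^{-1})/t)$, part (i) is equivalent to
\begin{equation}\label{Z}
V(x)Z(x)=c_k\,t^{k(k-1)}\Pf_{i<j}\big[(x_j-x_i)e^{2x_ix_j/t}\big].
\end{equation}
For $k=1$ the trace is $2x_1x_2$ and (\ref{Z}) holds. Let $k\ge2$. Both sides of (i) are unchanged by a common translation of the $x_i$, so we may assume that $x_1=0$.

By invariance, $w=\theta e_1$ is a uniform unit vector in $e_1^\perp$. The space $L=\{e_1,w\}^\perp$ is preserved by $\theta$ and, given $w$, the restriction $\theta|_L$ is again uniform. Since $x_1=0$, the operator $X$ is supported on $e_1^\perp$, and $\theta X\theta^{-1}$ on $w^\perp$. The projections onto these two hyperplanes commute, and their product projects onto $L$. Hence
\[
\Tr(X\theta X\theta^{-1})=\Tr_L(X_L\theta X_L\theta^{-1}),
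\]
where $X_L$ is the compression of $X$ to the uniformly random hyperplane $L\subset e_1^\perp$. As $V(x)=x_2\cdots x_K\,V(x_2,\dots,x_K)$, the quoted density and the induction hypothesis give
\[
V(x)Z(x)=(K-2)!\,c_{k-1}t^{(k-1)(k-2)}\,x_2\cdots x_K\int\Pf_{2\le i<j<K}\big[(y_j-y_i)e^{2y_iy_j/t}\big]dy,
\]
where $y_i$ ranges over $(x_i,x_{i+1})$ for $2\le i<K$.

Each variable occurs in exactly one factor of each term of the Pfaffian, so we may integrate entry by entry. We have
\[
(v-u)e^{2uv/t}=\frac{t^2}4\,\partial_u\partial_vQ(u,v),\qquad Q(u,v)=\frac{v-u}{uv}\,e^{2uv/t}.
\]
With $Q_{ij}=Q(x_i,x_j)$ for $i,j\ge2$, the integral is therefore
\[
(t^2/4)^{k-1}\Pf_{2\le i<j<K}\big[Q_{i+1,j+1}-Q_{i,j+1}-Q_{i+1,j}+Q_{ij}\big].
\]
Set $Q_{1j}=1$ for $j\ge2$. The last Pfaffian equals $\Pf_{1\le i<j\le K}[Q_{ij}]$: subtract row and column $j-1$ from row and column $j$ for $j=K,\dots,3$, and expand along the first row. Multiplying row and column $j$ of $[Q_{ij}]$ by $x_j$, for each $j\ge2$, absorbs the factor $x_2\cdots x_K$ and produces the matrix in (\ref{Z}), because $x_1=0$. Since $c_k=(K-2)!\,4^{1-k}c_{k-1}$, part (i) follows.

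By Proposition \ref{spins}, the modified density equals $\Pf_{i<j}[\frac12D_N(x_i,x_j)]$. Its limit is $\Pf_{i<j}[\pi^{-1/2}(x_i-x_j)e^{-(x_i-x_j)^2}]$, so (ii) follows from (i).

\subsubsection{Asymptotic exactness}
Put $Y=WXW^\dagger$. The tangent vectors at $W$ are $AW+WA^T$ with $A$ anti-Hermitian, and the derivative of $\Phi$ along such a vector is $2\Tr(A[X,Y])$. So $W$ is critical exactly when $[X,Y]=0$. As the $x_i$ are distinct, this means that $Y$ is diagonal, that is, $W$ has one non-zero entry in each row and column. By skew-symmetry, the critical set consists of one $k$-dimensional torus for each perfect matching of $\{1,\dots,K\}$. Each torus has codimension $K(K-1)/2-k=2k(k-1)$.

These tori are non-degenerate. Indeed, write a tangent vector at a critical point as $\dot W=CW$ with $C$ anti-Hermitian. It lies in the kernel of the Hessian only if $[X,\dot Y]=[X,[C,Y]]=0$. Both $X$ and $Y$ are diagonal with distinct entries, so $C$ is diagonal and $\dot W$ is tangent to the torus.

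We may take $t>0$, since changing the sign of $t$ conjugates the integral. The stationary phase theorem \cite[Thm.~7.7.6]{Ho}, applied in the directions normal to the tori, gives
\[
I_{it}(x)=t^{k(k-1)}\big(P(1/t)+O(t)\big),\qquad t\downarrow0 .
\]
Here $t^{k(k-1)}P(1/t)$ is the leading term, and $P(r)$ is a finite linear combination of exponentials $e^{i\nu r}$ with $\nu$ real. By (i), $I_{it}(x)=t^{k(k-1)}\widetilde P(1/t)$ exactly, where $\widetilde P$ is another such combination. So $P(r)-\widetilde P(r)\to0$ as $r\to\infty$. The coefficient of $e^{i\nu r}$ in $P-\widetilde P$ is
\[
\lim_{T\to\infty}\frac1T\int_0^T\big(P(r)-\widetilde P(r)\big)e^{-i\nu r}dr=0 .
\]
Hence $P=\widetilde P$, which is (iii). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{APS} G. Akemann, M. J. Phillips and H.-J. Sommers, Characteristic polynomials in real Ginibre ensembles, \emph{J. Phys. A} 42 (2009), 012001.
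\bibitem{Ba} Yu. Baryshnikov, GUEs and queues, \emph{Probab. Theory Related Fields} 119 (2001), 256--274.
\bibitem{BS} A. Borodin and C. D. Sinclair, The Ginibre ensemble of real random matrices and its scaling limits, \emph{Comm. Math. Phys.} 291 (2009), 177--224.
\bibitem{Ed} A. Edelman, The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law, \emph{J. Multivariate Anal.} 60 (1997), 203--232.
\bibitem{EKS} A. Edelman, E. Kostlan and M. Shub, How many eigenvalues of a random matrix are real?, \emph{J. Amer. Math. Soc.} 7 (1994), 247--267.
\bibitem{FM} P. J. Forrester and A. Mays, A method to calculate correlation functions for $\beta=1$ random matrices of odd size, \emph{J. Stat. Phys.} 134 (2009), 443--462.
\bibitem{FN} P. J. Forrester and T. Nagao, Eigenvalue statistics of the real Ginibre ensemble, \emph{Phys. Rev. Lett.} 99 (2007), 050603.
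\bibitem{FR} P. J. Forrester and E. M. Rains, Matrix averages relating to the Ginibre ensembles, arXiv:0907.0287.
\bibitem{FH} W. Fulton and J. Harris, \emph{Representation Theory: A First Course}, Springer, 1991.
\bibitem{Gin} J. Ginibre, Statistical ensembles of complex, quaternion, and real matrices, \emph{J. Math. Phys.} 6 (1965), 440--449.
\bibitem{Hel} S. Helgason, \emph{Groups and Geometric Analysis}, Academic Press, 1984.
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{Ka} T. Kanazawa, Unitary matrix integral for QCD with real quarks and the GOE-GUE crossover, arXiv:2006.10242.
\bibitem{LS} N. Lehmann and H.-J. Sommers, Eigenvalue statistics of random real matrices, \emph{Phys. Rev. Lett.} 67 (1991), 941--944.
\bibitem{MS} S. Matsumoto and T. Shirai, Correlation functions for zeros of a Gaussian power series and Pfaffians, \emph{Electron. J. Probab.} 18 (2013); arXiv:1212.6108.
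\bibitem{MP} M. L. Mehta and A. Pandey, On some Gaussian ensembles of Hermitian matrices, \emph{J. Phys. A} 16 (1983), 2655--2684.
\bibitem{SS} A. Serebryakov and N. Simm, Schur function expansion in non-Hermitian ensembles and averages of characteristic polynomials, arXiv:2310.20686.
\bibitem{Si} C. D. Sinclair, Correlation functions for $\beta=1$ ensembles of matrices of odd size, arXiv:0811.1276.
\bibitem{SK} H.-J. Sommers and B. A. Khoruzhenko, Schur function averages for the real Ginibre ensemble, \emph{J. Phys. A} 42 (2009), 222002.
\bibitem{SW} H.-J. Sommers and W. Wieczorek, General eigenvalue correlations for the real Ginibre ensemble, \emph{J. Phys. A} 41 (2008), 405003.
\bibitem{TZ11} R. Tribe and O. Zaboronski, Pfaffian formulae for one dimensional coalescing and annihilating systems, \emph{Electron. J. Probab.} 16 (2011), 2080--2103.
\bibitem{TZ14} R. Tribe and O. Zaboronski, The Ginibre evolution in the large-$N$ limit, \emph{J. Math. Phys.} 55 (2014), 063304.
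\bibitem{TZ23} R. Tribe and O. Zaboronski, Averages of products of characteristic polynomials and the law of real eigenvalues for the real Ginibre ensemble, arXiv:2308.06841.
\end{thebibliography}
\end{document}
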